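# Optimal Block Broyden's Updates for Approximating the Inverse Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen, Luo and Lui showed that the block bad Broyden's update removes, in expectation, at least a fraction $k/(d\kappa^2)$ of the squared error of an estimate of $A^{-1}$. It uses $k$ products with a $d\times d$ matrix $A$ of condition number $\kappa$, and the guarantee holds for every current estimate and every left weighting of the Frobenius norm. We determine the best guarantee of this form. Over all adaptive randomized updates that use $k<d$ products with $A$, the optimal fraction is exactly $\mathbb E[\chi^2_k/(\chi^2_k+\kappa^2\chi^2_{d-k})]$, and the block bad Broyden's update with a Gaussian sketch attains it. If products with $A^\top$ are also allowed, a Krylov sketch achieves a fraction of order $k\min\{k,\kappa\}/(d\kappa^2)$. We prove a matching lower bound for every $\kappa$ when $d\ge256k^2$. Finally, for $\kappa\ge2$ and $k\le d/2$, the superlinear exponent $kt^2/(d\kappa^2)$ of the block bad Broyden's method cannot be improved beyond a constant factor by any rule for selecting coordinates.

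## 1 Introduction

Broyden's methods [2] solve a nonlinear system

$$F(x)=0,\qquad F:\mathbb R^d\to\mathbb R^d,$$

by maintaining an estimate of the Jacobian (the good method) or of its inverse (the bad method). Gower and Richtárik [8] studied randomized block forms of both updates, which access a target matrix $A$ through $k$ matrix–vector products.

Liu, Chen, Luo and Lui [11] gave explicit rates for these updates. The good update contracts the squared error by $1-k/d$, and the bad update by $1-k/(d\kappa^2)$. They derived superlinear methods from both and used the gap to explain why the good method is usually faster. Both rates are upper bounds, however. The factor $\kappa^2$ could come from the analysis, from the update formula, or from the task of estimating an inverse.

Earlier work does not separate these possibilities. Dereziński and Rebrova [6] sharpen the analysis of sketch-and-project iterations, Gower et al. [7] accelerate them with momentum, and Hennig [10] interprets quasi-Newton updates as Gaussian posterior means. None of these results is a lower bound over all updates.

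Lower bounds for general matrix–vector algorithms appear in [1, 3, 5]. The closest are those of Dereziński, Epperly and Meyer [5]. They show that solving one linear system takes $\Omega(d)$ products without the transpose, and $\Omega(\kappa\log(1/\varepsilon))$ products with it, the latter in dimension $d\gtrsim\kappa^6$. These bounds concern reaching a prescribed accuracy. They do not measure the small amount of progress made by one update.

We call the guaranteed fraction of squared error removed by an update its *gain*. Table 1 compares our results with earlier ones. Our contributions are the following.

- We find the exact optimal gain of $k$ adaptive products with $A$. The block bad Broyden's update attains it with a Gaussian sketch. Up to a constant, the factor $\kappa^2$ is unavoidable even in the unweighted Frobenius norm when $k\le d-3$.
- We show that products with $A^\top$ raise the gain to order $k\min\{k,\kappa\}/(d\kappa^2)$, and no further when $d\ge256k^2$. This lower bound is our main technical result. It places no restriction on $\kappa$.
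- For $k\le d/2$, we give a linear system on which the block bad Broyden's method obeys an explicit lower bound along every sequence of coordinate blocks. The block good method solves the same system in finitely many steps almost surely.

**Table 1.** Worst-case gains for approximating $A^{-1}$ with $k$ products.

| Updates allowed | Achieved in [11] | Best possible gain |
|---|---|---|
| Bad update, uniform coordinate sketch | $\frac{k}{d\kappa^2}$ | $\frac{k}{k+(d-k)\kappa^2}$ |
| Any update using $A$ | $\frac{k}{d\kappa^2}$ | $\mathbb E\,\frac{\chi_k^2}{\chi_k^2+\kappa^2\chi_{d-k}^2}$ |
| Any update using $A$ and $A^\top$, $d\ge256k^2$ | $\frac{k}{d\kappa^2}$ | $\Theta\big(\frac{k\min\{k,\kappa\}}{d\kappa^2}\big)$ |

**Paper Organization.** Section 2 defines the query model. Section 3 treats the updates and Section 4 treats the method. Section 5 discusses the scope of the bounds, and Section 6 concludes. The appendix contains the proofs.

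## 2 Preliminaries

Throughout, $1\le k\le d-1$ and $\kappa\ge1$. Let $\mathcal A_\kappa$ be the set of nonsingular $d\times d$ matrices with condition number at most $\kappa$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The orthogonal projector onto the range of $Y$ is $P_Y$, and $T_j$ is the Chebyshev polynomial of the first kind. Gaussian vectors and matrices have independent standard normal entries. The symbol $\lesssim$ hides absolute constants.

**Definition 2.1 (Block Bad Broyden's Update [8, 11]).** For $U$ of full column rank,

$$\text{Block-B-Broyden}(H,A,U)=H+(I-HA)U(U^\top A^\top AU)^{-1}U^\top A^\top .$$

A *uniform coordinate sketch* of size $k$ consists of $k$ columns of $I$, sampled uniformly without replacement.

**Definition 2.2 (Query Updates).** A *one-sided $k$-query update* receives $H$, queries $k$ products $u\mapsto Au$, and returns a matrix $H_+$. It may be adaptive and randomized, may know $\kappa$, and may perform any measurable computation. In a *two-sided* update, each query may use either $A$ or $A^\top$.

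**Definition 2.3 (Gain).** An update has *gain* $\rho$ if

$$\mathbb E\|C(H_+-A^{-1})\|_F^2\le(1-\rho)\|C(H-A^{-1})\|_F^2 \tag{1}$$

for all $A\in\mathcal A_\kappa$ and all $H,C\in\mathbb R^{d\times d}$. The update is not told $C$.

By continuity, it is equivalent to require (1) only for nonsingular $C$. Theorem 3.2 of [11] therefore says that the bad update with a uniform coordinate sketch has gain $k/(d\kappa^2)$.

## 3 The Optimal Updates for Approximating the Inverse

### 3.1 One-Sided Updates

For independent chi-squared variables $\chi_k^2$ and $\chi_{d-k}^2$, define

$$\rho_*=\mathbb E\left[\frac{\chi_k^2}{\chi_k^2+\kappa^2\chi_{d-k}^2}\right].$$

**Theorem 3.1.**

(a) *The block bad Broyden's update with a Gaussian $U\in\mathbb R^{d\times k}$ has gain $\rho_*$.*

(b) *No one-sided $k$-query update has gain larger than $\rho_*$.*

(c) *Suppose $k\le d-3$. For every one-sided $k$-query update and every input $H$, some $A\in\mathcal A_\kappa$ satisfies*

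$$\mathbb E\|H_+-A^{-1}\|_F^2\ge\left(1-\frac{6k}{(d-k)\kappa^2}\right)\|A^{-1}\|_F^2 .$$

The coordinate sketch used in [11] is close to optimal.

**Theorem 3.2.** *The largest gain of the block bad Broyden's update with a uniform coordinate sketch is $k/(k+(d-k)\kappa^2)$. For $k\le d-3$,*

$$\frac{k}{k+(d-k)\kappa^2}\le\rho_*\le\frac{k}{k+(d-k-2)\kappa^2}.$$

*Remark 3.3.* Any $t$ consecutive updates, with arbitrary memory or momentum, form one $kt$-query update. Start from $H_0=0$, and let $d\ge6$ and $kt\le d/2$. By Theorem 3.1(c), no one-sided scheme can guarantee a contraction factor below $1-12kt/(d\kappa^2)$. Likewise, halving the squared error requires at least $\min\{d-2,\ d\kappa^2/(\kappa^2+12)\}$ products. For $A$ itself, reading $\lceil d/2\rceil$ random columns suffices.

### 3.2 Two-Sided Updates

With access to $A^\top$, the same update formula can use a better sketch.

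**Algorithm 1: Krylov Block Bad Broyden's Update**

1. Set $n=\min\{\lceil k/2\rceil,\lceil\kappa\rceil\}$ and $b=\lfloor k/(2n-1)\rfloor$.
2. Draw a uniform coordinate sketch $V$ of size $b$.
3. Compute $K=[V,(A^\top A)V,\dots,(A^\top A)^{n-1}V]$ and $AK$, using $(2n-1)b\le k$ products.
4. Let $U$ be a maximal independent set of columns of $K$. Return $\text{Block-B-Broyden}(H,A,U)$.

**Theorem 3.4.** *Algorithm 1 has gain $k\min\{k,\kappa\}/(32d\kappa^2)$.*

**Theorem 3.5.** *There is an absolute constant $c$ with the following property. Let $\kappa\ge1$ and $d\ge256k^2$. For every two-sided $k$-query update and every input $H$, some $A\in\mathcal A_\kappa$ satisfies*

$$\mathbb E\|H_+-A^{-1}\|_F^2\ge\left(1-\frac{c\,k\min\{k,\kappa\}}{d\kappa^2}\right)\|A^{-1}\|_F^2 .$$

*In particular, taking $H=0$, no such update has gain larger than $c\,k\min\{k,\kappa\}/(d\kappa^2)$.*

As in [3, 5], the proof uses rotational invariance to express adaptive queries through polynomials. The reduction used there grants the algorithm on the order of $k^2$ Krylov vectors, which is too generous here. We keep only a space of vector polynomials of dimension $O(k)$. This space is invariant under the backward shift, and that property limits how much it can concentrate at a small singular value. An integration by parts then controls what the answers reveal about the smallest singular block, uniformly in $\kappa$.

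## 4 The Lower Bound for the Block Bad Broyden's Method

With $J$ denoting the Jacobian, Algorithm 2 of [11] iterates

$$x_{t+1}=x_t-H_tF(x_t),\qquad H_{t+1}=\text{Block-B-Broyden}(H_t,J(x_{t+1}),U_t). \tag{2}$$

Corollary 4.8 of [11] bounds its error, with high probability, by $e^{O(t)}\big(1-\frac{k}{4d\kappa^2+k}\big)^{t(t-1)/4}$. Our example uses

$$v=\mathbf 1/\sqrt d,\qquad A_\circ=I-(1-1/\kappa)vv^\top , \tag{3}$$

which has condition number $\kappa$. Matrices of this form are familiar test cases for coordinate methods [17].

**Theorem 4.1.** *Let $\kappa>1$, $k\le d/2$ and $0<\tau<1/2$. Take $F(x)=A_\circ x$, with solution $x_*=0$, and start from $x_0=v$ and $H_0=A_\circ^{-1}(I-\tau vv^\top)$. For every sequence of sketches $U_t$, each consisting of $k$ distinct columns of $I$, the iteration (2) satisfies*

$$|x_t-x_*|\ge\tau^t\left(\frac{\kappa^2-1}{\kappa^2+1}\right)^{kt(t-1)/d}|x_0-x_*|\qquad\text{for all }t\ge0 .$$

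The Jacobian is constant and $\|A_\circ H_0-I\|_F=\tau$, so the initial condition of [11, Theorem 4.7] holds. For $\kappa\ge2$, the lower bound is at least $\tau^t\exp(-3kt^2/(d\kappa^2))$. Hence the worst-case coefficient of $t^2$ has order $k/(d\kappa^2)$. Greedy selection does not improve this order, even with full knowledge of the Jacobian.

## 5 Discussion

Theorem 4.1 separates the two block methods. Run the block good method on the same system from $B_0=H_0^{-1}$. Its estimates remain nonsingular, since $\|A_\circ^{-1}B_t-I\|_F\le\tau/(1-\tau)<1$ by [11, Theorem 3.1]. Once every column has been sampled, $B_t=A_\circ$. With probability at least $1-\varepsilon$, it therefore finds the exact solution within $\lceil(d/k)\log(d/\varepsilon)\rceil+1$ steps.

The bounds have two limits.

- The optimal gains in Section 3 concern guarantees that hold for every $H$. If $\|I-AH\|_2\le1/2$ is promised, then $AH\in\mathcal A_3$. Using the sketch $HU$, with $U$ a uniform coordinate sketch, gives (1) with $\rho=k/(9d)$ by the proof of Theorem 3.2.
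- Theorem 4.1 concerns coordinate sketches. The classical bad method sketches along its own step and solves this example in two iterations.

## 6 Conclusion

When only products with $A$ are available, the factor $\kappa^2$ is inherent in estimating an inverse from an arbitrary starting estimate. The Gaussian block bad Broyden's update has exactly the optimal gain. Transposed products reduce $\kappa^2$ to $\kappa$ once $k\ge\kappa$, and this is optimal up to a constant for $d\ge256k^2$. We leave the optimal two-sided gain for larger blocks open.

---

## A Useful Lemmas

**Lemma A.1 ([8, 11]).** *The block bad Broyden's update satisfies $H_+-A^{-1}=(H-A^{-1})(I-P_{AU})$. Hence (1) holds whenever $\mathbb EP_{AU}\succeq\rho I$.*

*Proof.* Substitute $I-HA=-(H-A^{-1})A$ in Definition 2.1. Then use $\|W(I-P)\|_F^2=\|W\|_F^2-\operatorname{tr}(WPW^\top)$ with $W=C(H-A^{-1})$. □

**Lemma A.2.** *Let $X$ be an $n\times m$ Gaussian matrix with $n\ge m$, let $W=X^\top X$, and let $s>0$.*

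(a) *[4, Theorem II.13] $\Pr(\|X\|_2\ge\sqrt n+\sqrt m+s)\le e^{-s^2/2}$.*

(b) *[9, Proposition A.3] If $m\ge2$, then $\Pr(1/\sigma_{\min}(X)\ge s)\le\big(\frac{e\sqrt n}{(n-m+1)s}\big)^{n-m+1}$.*

(c) *[13, Chapter 3] The density of $W$ on the positive definite cone is proportional to $\det(W)^{(n-m-1)/2}e^{-\operatorname{tr}W/2}$. For a fixed unit vector $u$, we have $1/(u^\top W^{-1}u)\sim\chi^2_{n-m+1}$. If $n\ge m+2$, then $\mathbb EW^{-1}=I/(n-m-1)$.*

### A.1 Sampling the Singular Vectors on Demand

Fix a positive diagonal matrix $\Sigma$. Our hard instances are $A=O_1\Sigma O_2^\top$, where $O_1,O_2$ are independent Haar orthogonal matrices. We bound the error averaged over $A$. By conditioning on the internal randomness of the update, we may assume that it is deterministic.

We generate $O_1,O_2$ during the run, as in [12]. See also the hidden Haar theorem of [5]. Let $g_j,z_j,\zeta_j$, for $j\le k$, be independent Gaussian vectors in $\mathbb R^d$. We keep two lists of pairs, $(r_a,\hat r_a)$ and $(\ell_b,\hat\ell_b)$, both initially empty. To *append* a pair means to orthonormalize each of its entries against the corresponding earlier entries and add the result to the list.

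If query $j$ asks for $Au$, proceed as follows.

1. If $u\notin\operatorname{span}(r_a)$, append $(u,g_j)$ to the first list. Write $u=\sum c_ar_a$ and set $\hat u=\sum c_a\hat r_a$.
2. If $\Sigma\hat u\notin\operatorname{span}(\hat\ell_b)$, append $(\zeta_j,\Sigma\hat u)$ to the second list. Write $\Sigma\hat u=\sum c'_b\hat\ell_b$ and answer $\sum c'_b\ell_b$.

For a query to $A^\top$, exchange the lists and use $z_j$ in place of $g_j$. At the end, draw $O_1,O_2$ independently and uniformly subject to $O_1\hat\ell_b=\ell_b$ and $O_2\hat r_a=r_a$. Let $\mathcal F$ be the $\sigma$-field generated by all the Gaussian vectors.

**Lemma A.3.** *The matrices $O_1,O_2$ are independent and Haar, and all answers are correct for $A=O_1\Sigma O_2^\top$. Each list has at most $k$ pairs, and*

$$\mathbb E[A^{-1}\mid\mathcal F]=\sum_{a,b}M_{ab}\,r_a\ell_b^\top,\qquad M_{ab}=\hat r_a^\top\Sigma^{-1}\hat\ell_b . \tag{4}$$

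*Proof.* A Haar matrix conditioned to map one orthonormal list to another is a uniform isometry between their orthogonal complements. It therefore maps a given unit vector in one complement to a uniform unit vector in the other, and the same holds for its transpose. Each append samples exactly this conditional law, using a fresh Gaussian vector. Induction gives the stated joint law.

The answers are correct by construction, and each query adds at most one pair to each list. Changing signs on the complements gives $\mathbb E[O_2\mid\mathcal F]=\sum r_a\hat r_a^\top$ and $\mathbb E[O_1\mid\mathcal F]=\sum\ell_b\hat\ell_b^\top$. Conditional independence then gives (4). □

### A.2 Shift-Invariant Spaces of Polynomials

Let $\kappa\ge2$, and set

$$\delta=\frac1{\min\{\kappa,2k\}},\qquad w(y)=\frac{1+\delta^2-2y}{1-\delta^2},\qquad y_0=\kappa^{-2}.$$

Let $y_1,\dots,y_k\in(\delta^2,1)$ be the zeros of $T_k(w(y))$. We have $w(0)=\cosh\vartheta$, where $e^\vartheta=(1+\delta)/(1-\delta)$. Logarithmic differentiation at $y=0$ gives

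$$\sum_{i=1}^k\frac1{y_i}=\frac{2}{1-\delta^2}\cdot\frac{T_k'(\cosh\vartheta)}{T_k(\cosh\vartheta)}=\frac k\delta\tanh(k\vartheta)\le\frac k\delta . \tag{5}$$

For a vector-valued polynomial $f$, define

$$(\mathsf Sf)(y)=\frac{f(y)-f(0)}y,\qquad\|f\|_*^2=\frac1k\sum_{i=1}^k|f(y_i)|^2 .$$

**Lemma A.4.** *Let $\mathcal V$ be a space of $\mathbb R^m$-valued polynomials with $\mathsf S\mathcal V\subseteq\mathcal V$ and $\dim\mathcal V=n\le k$. Then $\|\cdot\|_*$ is a norm on $\mathcal V$, and every orthonormal basis $f_1,\dots,f_n$ satisfies*

$$\sum_{j=1}^n|f_j(y_i)|^2\le25k\qquad(0\le i\le k).$$

*Proof.* For $f\ne0$, the polynomials $f,\mathsf Sf,\dots,\mathsf S^{\deg f}f$ are independent. Thus all degrees in $\mathcal V$ are below $k$, and $\|\cdot\|_*$ is a norm.

The divided difference $(f(y)-f(a))/(y-a)=\sum_{j\ge0}a^j\mathsf S^{j+1}f$ preserves $\mathcal V$ for every $a$. So $\mathcal V$ is also invariant under the backward shift $\mathsf S_w$ in the variable $w$.

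Expand $f=c_0+2\sum_{j\ge1}c_jT_j(w)$. Let $B$ shift these coefficients, sending $(c_0,c_1,\dots)$ to $(c_1,c_2,\dots)$. Consider the generating function

$$1+2\sum_{j\ge1}T_j(w)s^j=\frac{1-s^2}{1-2ws+s^2}.$$

The operator $B$ multiplies it by $s$, and $\mathsf S_w$ multiplies it by $2s/(1+s^2)$. Hence $\mathsf S_w=2B(I+B^2)^{-1}$. Inverting this formal power series expresses $B$ as a power series in $\mathsf S_w$, which terminates on each polynomial. Therefore $B\mathcal V\subseteq\mathcal V$.

Gauss–Chebyshev quadrature gives $\|f\|_*^2=|c_0|^2+2\sum_{j\ge1}|c_j|^2\ge\sum_j|c_j|^2$. The sum in the lemma is the squared Frobenius norm of the evaluation map $f\mapsto f(y_i)$. It therefore suffices to bound that norm when $\mathcal V$ carries the smaller norm $(\sum|c_j|^2)^{1/2}$.

Complexify $\mathcal V$, restrict $B$ to it, and define $\Gamma_zf=\sum c_jz^j$. Then

$$\Gamma_0^*\Gamma_0=I-B^*B,\qquad\Gamma_z=\Gamma_0R,\qquad R=(I-zB)^{-1}.$$

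Since $zBR=R-I$, for $|z|=1$ we obtain

$$\Gamma_z^*\Gamma_z=R^*R-(R-I)^*(R-I)=R+R^*-I .$$

This is the Poisson kernel identity for a contraction [16]. The operator $B$ is nilpotent, so $\operatorname{tr}R=n$ and $\|\Gamma_z\|_F^2=n$. As $\Gamma_z$ is a polynomial in $z$ of degree below $k$, the maximum principle gives $\|\Gamma_z\|_F\le\sqrt n\max\{1,|z|\}^k$ for every $z$.

Evaluation at $w=(z+1/z)/2$ is the map $\Gamma_z+\Gamma_{1/z}-\Gamma_0$. For $y\in[\delta^2,1]$ we may take $|z|=1$. If $y_0<\delta^2$, then $\delta=1/(2k)$ and we may take $1<z<e^\vartheta$. In that case $z^k\le\big(\frac{2k+1}{2k-1}\big)^k\le3$. In both cases the evaluation map has Frobenius norm at most $5\sqrt n$. □

Let $\psi_1,\dots,\psi_k$ be the Lagrange basis for the nodes $y_1,\dots,y_k$. The polynomials $\sqrt k\,\psi_i$ form an orthonormal basis of the scalar polynomials of degree below $k$. Lemma A.4 gives

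$$\sum_{i=1}^k\psi_i(y_0)^2\le25 . \tag{6}$$

## B The Proof of Section 3.1

### B.1 The Proof of Theorem 3.1

*Proof of (a).* Write $A=O_1\Sigma O_2^\top$ with $\Sigma=\operatorname{diag}(\sigma_i)$. Then $P_{AU}=O_1P_{\Sigma G}O_1^\top$, where $G=O_2^\top U$ is Gaussian. Changing the signs of rows of $G$ shows that $\mathbb EP_{\Sigma G}$ is diagonal.

Let $\gamma_i^\top$ be the rows of $G$. As in other analyses of expected projections [6], we use the Sherman–Morrison formula:

$$(P_{\Sigma G})_{ii}=\frac{\xi_i}{1+\xi_i},\qquad\xi_i=\sigma_i^2\gamma_i^\top\Big(\sum_{j\ne i}\sigma_j^2\gamma_j\gamma_j^\top\Big)^{-1}\gamma_i\ge\kappa^{-2}\gamma_i^\top\Big(\sum_{j\ne i}\gamma_j\gamma_j^\top\Big)^{-1}\gamma_i . \tag{7}$$

By Lemma A.2(c), the last quadratic form has the law of $\chi_k^2/\chi_{d-k}^2$. Thus $\mathbb EP_{AU}\succeq\rho_*I$, and Lemma A.1 applies.

*Proof of (b).* Use the construction of Section A.1. We may assume that the queries are linearly independent, because a dependent query has a known answer and can be replaced. With $G=[g_1,\dots,g_k]$, the $\hat r_a$ then span the range of $G$, and the $\hat\ell_b$ span the range of $\Sigma G$.

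Put $P=P_{\Sigma G}$ and $C=DO_2^\top$ for a fixed matrix $D$. Then

$$C(H_+-A^{-1})=\big(DO_2^\top H_+-D\Sigma^{-1}PO_1^\top\big)-D\Sigma^{-1}(I-P)O_1^\top .$$

Given $\mathcal F$ and $O_2$, the first term is fixed and the second has mean zero. Hence

$$\mathbb E\|C(H_+-A^{-1})\|_F^2\ge\|D\Sigma^{-1}\|_F^2-\mathbb E\|D\Sigma^{-1}P\|_F^2 . \tag{8}$$

Take $H=0$, $D=e_1e_1^\top$ and $\Sigma=\operatorname{diag}(1/\kappa,1,\dots,1)$. Averaging (1) over $(O_1,O_2)$ and comparing with (8) gives $\rho\le\mathbb EP_{11}$. For this $\Sigma$, (7) is an equality at $i=1$, so $\mathbb EP_{11}=\rho_*$.

*Proof of (c).* Let $n=d-k-1\ge2$ and $r=\lfloor n/2\rfloor$. Let $\Sigma$ have $r$ entries equal to $1/\kappa$ and $d-r$ entries equal to $1$. Split the rows of $G$ accordingly into $G_1$ and $G_2$. Since $G^\top\Sigma^2G\succeq G_2^\top G_2$, Lemma A.2(c) gives

$$\mathbb E\|\Sigma^{-1}P\|_F^2=\mathbb E\operatorname{tr}\big[G^\top G(G^\top\Sigma^2G)^{-1}\big]\le k+\mathbb E\operatorname{tr}\big[G_1^\top G_1(G_2^\top G_2)^{-1}\big]=\frac{kn}{n-r}.$$

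Moreover, $\|\Sigma^{-1}\|_F^2\ge r\kappa^2$, and $n/(r(n-r))\le6/(n+1)$ for $n\ge2$. Equation (8) with $D=I$ proves the bound on average, and hence for some $A$. □

### B.2 The Proof of Theorem 3.2

*Proof.* The argument refines a convexity bound for random principal submatrices from [14]. Scale $A$ so that $\|A\|_2=1$. Let $p=k/d$ and $\Pi=UU^\top$, so that $\mathbb E\Pi=pI$. Since $I-A^\top A\succeq0$, Jensen's inequality gives

$$\mathbb E[\Pi A^\top A\Pi]=pI-\mathbb E[\Pi(I-A^\top A)\Pi]\preceq pI-p^2(I-A^\top A)=pQ,$$

where $Q=(1-p)I+pA^\top A$. For all vectors $u,z$,

$$u^\top P_{AU}u\ge2u^\top A\Pi z-|A\Pi z|^2 .$$

Taking $z=Q^{-1}A^\top u$ and averaging yields

$$\mathbb EP_{AU}\succeq pAQ^{-1}A^\top\succeq\frac{p}{p+(1-p)\kappa^2}I .$$

This proves the stated gain.

For the matrix (3), $U^\top v$ is an eigenvector of $U^\top A_\circ^2U$ with eigenvalue $1-(1-\kappa^{-2})p$. Therefore $v^\top P_{A_\circ U}v=p/(p+(1-p)\kappa^2)$ for every coordinate block. Equality holds in (1) for $H=A_\circ^{-1}+vv^\top$ and $C=I$.

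The lower bound on $\rho_*$ now follows from Theorem 3.1(b). For the upper bound, apply Jensen's inequality to the concave function $s/(s+\kappa^2)$, using $\mathbb E[\chi_k^2/\chi_{d-k}^2]=k/(d-k-2)$. □

## C The Proof of Section 3.2

### C.1 The Proof of Theorem 3.4

*Proof.* Scale $A=O_1\Sigma O_2^\top$ so that $\|A\|_2=1$. For $j\le n$, let $Y_j=O_1T_{2j-1}(\Sigma)O_2^\top V$. Since $T_{2j-1}$ is odd, the columns of $Y_j$ lie in the range of $AU$. Also $\|Y_j\|_2\le1$, so $P_{AU}\succeq Y_jY_j^\top$. Averaging over $V$ and $j$ gives

$$\mathbb EP_{AU}\succeq\frac bd\,O_1h(\Sigma)O_1^\top,\qquad h(x)=\frac1n\sum_{j=1}^nT_{2j-1}(x)^2 .$$

For $x=\sin\phi$ with $0<\phi<\pi/2$,

$$h(x)=\frac1n\sum_{j=1}^n\sin^2((2j-1)\phi)=\frac12-\frac{\sin4n\phi}{4n\sin2\phi}.$$

There are three cases.

- If $\phi\le\pi/(4n)$, then $\sin((2j-1)\phi)\ge\frac2\pi(2j-1)\phi$. This gives $h(x)\ge4n^2x^2/\pi^2$.
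- If $\pi/(4n)\le\phi\le\pi/2-\pi/(4n)$, then $\sin2\phi\ge1/n$. This gives $h(x)\ge1/4$.
- For larger $\phi$, we have $\sin4n\phi\le0$. This gives $h(x)\ge1/2$.

Thus $h\ge\frac14\min\{1,n^2/\kappa^2\}$ on $[1/\kappa,1]$. Since $b\ge k/(4n)$ and $\frac12\min\{k,\kappa\}\le n\le2\kappa$, Lemma A.1 gives a gain of at least

$$\frac k{16d}\min\Big\{\frac1n,\frac n{\kappa^2}\Big\}\ge\frac{k\min\{k,\kappa\}}{32d\kappa^2}.\qquad\square$$

### C.2 The Proof of Theorem 3.5

*Proof.* Use the construction of Section A.1. Suppose that $H_+$ and the vectors $r_a,\ell_b$ are measurable with respect to a $\sigma$-field $\mathcal G\subseteq\mathcal F$. Conditional expectation minimizes squared error, so (4) gives

$$\mathbb E\|H_+-A^{-1}\|_F^2\ge\|\Sigma^{-1}\|_F^2-\mathbb E\|\bar M\|_F^2,\qquad\bar M=\mathbb E[M\mid\mathcal G]. \tag{9}$$

If $\kappa<2$, take $\Sigma=I$ and $\mathcal G=\mathcal F$. Then $\|M\|_F^2\le k$, which proves the theorem in this case. From now on let $\kappa\ge2$, with $\delta$ and $y_i$ as in Section A.2.

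**Step 1: the spectrum.** Let $\Sigma$ have the diagonal entry $\sigma_i=\sqrt{y_i}$ with multiplicity $n_i$, where

$$n_i=\Big\lceil\frac d{8k}\Big(1+\frac\delta{y_i}\Big)\Big\rceil\quad(1\le i\le k),\qquad n_0=d-\sum_{i\ge1}n_i .$$

By (5), $\sum_{i\ge1}n_i\le d/4+k\le d/2$. Therefore

$$n_0\ge\frac d2,\qquad n_i\ge32k\ \ (i\ge0),\qquad n_iy_i\ge\frac{d\delta}{8k}\ \ (i\ge1). \tag{10}$$

We have $A\in\mathcal A_\kappa$ and $\|\Sigma^{-1}\|_F^2\ge d\kappa^2/2$. By (9), it suffices to find an admissible $\mathcal G$ with

$$\mathbb E\|\bar M\|_F^2\lesssim k/\delta . \tag{11}$$

Split $[g_1,\dots,g_k]$ and $[z_1,\dots,z_k]$ into row blocks $G_i,Z_i\in\mathbb R^{n_i\times k}$. Write

$$W_i=[G_i,Z_i]^\top[G_i,Z_i]=\begin{pmatrix}X_i&N_i\\N_i^\top&Y_i\end{pmatrix}.$$

Let $\Lambda\ge1$ be the least number such that, for all $i$,

$$\Lambda^{-1}n_iI\preceq W_i\preceq\Lambda n_iI,\qquad\|N_i\|_2\le\Lambda\sqrt{kn_i}.$$

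We bound the tail of $\Lambda$ at a level $s$ above an absolute constant. By Lemma A.2(b) and (10), the inequality $W_i\succeq n_iI/s$ fails with probability at most $(9/s)^{15k}$. Apply Lemma A.2(a) to $[G_i,Z_i]$ and to the $k\times k$ Gaussian matrix $X_i^{-1/2}N_i$. It shows that each of the other two inequalities fails at level $s$ with probability at most $2e^{-c'ks}$, for an absolute $c'>0$. A union bound over $i$ gives $\Pr(\Lambda>s)\lesssim s^{-15}$. Hence

$$\mathbb E\Lambda^{12}\lesssim1 . \tag{12}$$

**Step 2: queries as polynomials.** Split an $\mathbb R^k$-valued polynomial as $p(x)=p_e(x^2)+xp_o(x^2)$. Define vectors $\mathsf R(p),\mathsf L(p)\in\mathbb R^d$ by their blocks:

$$\mathsf R(p)_i=G_ip_e(y_i)+\sigma_iZ_ip_o(y_i),\qquad\mathsf L(p)_i=Z_ip_e(y_i)+\sigma_iG_ip_o(y_i).$$

Then

$$g_j=\mathsf R(e_j),\quad z_j=\mathsf L(e_j),\quad\Sigma\mathsf R(p)=\mathsf L(xp),\quad\Sigma\mathsf L(p)=\mathsf R(xp).$$

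Start with the space $\mathcal W$ of constant polynomials and follow the construction of Section A.1. Each query adds to $\mathcal W$ one generator $xp$, with $p$ already in $\mathcal W$. At the end,

$$\hat r_a=\mathsf R(p_a),\qquad\hat\ell_b=\mathsf L(q_b),\qquad p_a,q_b\in\mathcal W .$$

All degrees in $\mathcal W$ are at most $k$, and $\mathsf S\mathcal W\subseteq\mathcal W$ because $\mathsf S(xp)=p$.

Let $\mathcal V=\{p_o:p\in\mathcal W\}$. Constants have no odd part, so $\dim\mathcal V\le k$. Since $(\mathsf S^2p)_o=\mathsf S(p_o)$, Lemma A.4 applies to $\mathcal V$.

**Step 3: what the update observes.** Set $\alpha_i=\psi_i(y_0)\sigma_0/\sigma_i$. Let $\mathcal G$ be generated by all the $\zeta_j$, all the $X_i$ and $Y_i$, and the matrices

$$\tilde N_i=N_i+\alpha_iN_0\qquad(1\le i\le k).$$

Let $p,q$ have degree at most $k$. The inner products $\mathsf R(p)^\top\mathsf R(q)$ and $\mathsf L(p)^\top\mathsf L(q)$ involve the $N_i$ only through sums $\sum_{i\ge0}\sigma_i\langle N_i,f(y_i)\rangle$. Here $f$ is a matrix polynomial of degree at most $\lfloor k/2\rfloor+\lfloor(k-1)/2\rfloor=k-1$. Lagrange interpolation gives

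$$\sum_{i\ge0}\sigma_i\langle N_i,f(y_i)\rangle=\sum_{i\ge1}\sigma_i\langle\tilde N_i,f(y_i)\rangle ,$$

so these inner products are $\mathcal G$-measurable.

The construction orthogonalizes only within a list, and thus uses no other inner products of hatted vectors. By induction over the queries, $p_a,q_b,r_a,\ell_b$ and all answers are $\mathcal G$-measurable. So is $H_+$, and (9) applies.

**Step 4: bounding $\bar M$.** Put $\bar N_i=\mathbb E[N_i\mid\mathcal G]$. Expanding $\mathsf R(p)^\top\Sigma^{-1}\mathsf L(q)$ with $p=p_a$ and $q=q_b$ gives

$$\bar M_{ab}=\sum_{i=0}^k\Big[p_e^\top X_iq_o+p_o^\top Y_iq_e+\sigma_ip_o^\top\bar N_i^\top q_o+\sigma_i^{-1}p_e^\top\bar N_iq_e\Big], \tag{13}$$

where the polynomials in summand $i$ are evaluated at $y_i$. Define

$$\|p\|^2=\sum_{i=0}^kn_i\big(|p_e(y_i)|^2+y_i|p_o(y_i)|^2\big).$$

Let $\lambda\ge1$ be the least number such that $\|X_i\|_2,\|Y_i\|_2\le\lambda n_i$ for all $i$, and

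$$\|p\|^2\le\lambda\min\{|\mathsf R(p)|^2,|\mathsf L(p)|^2\}\qquad\text{whenever }\deg p\le k .$$

Then $\lambda$ is $\mathcal G$-measurable and $\lambda\le\Lambda$. Since $\|N_i\|_2^2\le\|X_i\|_2\|Y_i\|_2$, we also have $\|\bar N_i\|_2\le\lambda n_i$.

For a coefficient vector $u$, let $p=\sum u_ap_a$. The $\hat r_a$ are orthonormal, so $\|p\|^2\le\lambda|u|^2$. Hence the maps

$$u\mapsto\big(\sqrt{n_i}\,p_e(y_i)\big)_{i=0}^k,\qquad u\mapsto\big(\sqrt{n_i}\,\sigma_ip_o(y_i)\big)_{i=0}^k \tag{14}$$

have spectral norm at most $\sqrt\lambda$.

By (10), $\|p\|^2\ge(d\delta/8)\|p_o\|_*^2$. Thus $u\mapsto p_o\in(\mathcal V,\|\cdot\|_*)$ has squared spectral norm at most $8\lambda/(d\delta)$. By Lemma A.4, the map $f\mapsto(\sqrt{n_i}f(y_i))_{i=0}^k$ on $\mathcal V$ has squared Frobenius norm at most $25kd$. Their composition

$$u\mapsto\big(\sqrt{n_i}\,p_o(y_i)\big)_{i=0}^k \tag{15}$$

therefore has squared Frobenius norm at most $200\lambda k/\delta$. The same bounds hold for the $q_b$.

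Each of the first three terms of (13) pairs a map of type (14) with a map of type (15), through a block diagonal matrix of norm at most $\lambda$. The fourth term pairs two maps of type (14) through $\operatorname{diag}(\bar N_i/(n_i\sigma_i))$. In that term, separate the block $i=0$ and use that the remaining matrix has rank at most $k$. We obtain

$$\|\bar M\|_F^2\lesssim\frac{\lambda^4k}\delta+\lambda^2k\max_{i\ge1}\frac{\|\bar N_i\|_2^2}{n_i^2y_i}+\lambda^2\frac{\|\bar N_0\|_F^2}{n_0^2y_0}. \tag{16}$$

By (12), the first term has expectation $\lesssim k/\delta$. For the second, $\|\bar N_i\|_2^2\le kn_i\,\mathbb E[\Lambda^2\mid\mathcal G]$. By (10) and (12), its expectation is $\lesssim k^3/(d\delta)$.

**Step 5: the smallest singular block.** The last term of (16) contains the factor $1/y_0=\kappa^2$. We cancel it by an integration by parts in the manner of Stein [15].

Condition on all $X_i,Y_i$, and put $D_i=X_i-N_iY_i^{-1}N_i^\top$. By Lemma A.2(c), the $N_i$ are then independent, with densities

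$$f_i(N_i)\propto\det(D_i)^{(n_i-2k-1)/2}\,\mathbf 1\{D_i\succ0\}.$$

The exponents exceed $1$, so these densities are $C^1$ with compact support. Their gradients are $-f_iS_i$, where

$$S_i=(n_i-2k-1)D_i^{-1}N_iY_i^{-1}.$$

Given $\mathcal G$, the density of $N_0$ is $f\propto f_0(N_0)\prod_{i\ge1}f_i(\tilde N_i-\alpha_iN_0)$.

Fix $\Xi\in\mathbb R^{k\times k}$ and consider the vector field $\xi(N_0)=D_0\Xi Y_0$. Its derivative in direction $\Delta$ is

$$-\Delta Y_0^{-1}N_0^\top\Xi Y_0-N_0Y_0^{-1}\Delta^\top\Xi Y_0 .$$

Taking the trace of this linear map gives $\operatorname{div}\xi=-(k+1)\langle N_0,\Xi\rangle$. Also $\langle S_0,\xi\rangle=(n_0-2k-1)\langle N_0,\Xi\rangle$. Therefore

$$\operatorname{div}(f\xi)=f\cdot\Big\langle D_0\Big(\sum_{i\ge1}\alpha_iS_i\Big)Y_0-(n_0-k)N_0,\ \Xi\Big\rangle .$$

The left side integrates to zero for every $\Xi$. Hence

$$(n_0-k)\bar N_0=\mathbb E\Big[D_0\Big(\sum_{i\ge1}\alpha_iS_i\Big)Y_0\ \Big|\ \mathcal G\Big]. \tag{17}$$

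The eigenvalues of $Y_i$ and of the Schur complement $D_i$ lie in $[n_i/\Lambda,\Lambda n_i]$. Consequently $\|S_i\|_F^2\le\Lambda^6k^2/n_i$.

Replacing one block $Z_i$ by $-Z_i$ preserves the law of the Gaussian blocks, fixes $\Lambda$ and the other $S_j$, and negates $S_i$. Thus $\mathbb E[\Lambda^6\langle S_i,S_j\rangle]=0$ for $i\ne j$.

Apply conditional Jensen to (17), using that $\lambda\le\Lambda$ is $\mathcal G$-measurable and that $n_0-k\ge n_0/2$. With (12), this gives

$$\mathbb E\big[\lambda^2\|\bar N_0\|_F^2\big]\le4n_0^2\,\mathbb E\Big[\Lambda^6\Big\|\sum_{i\ge1}\alpha_iS_i\Big\|_F^2\Big]\lesssim n_0^2k^2\sum_{i\ge1}\frac{\alpha_i^2}{n_i}.$$

By (6) and (10),

$$\sum_{i\ge1}\frac{\alpha_i^2}{n_i}=y_0\sum_{i\ge1}\frac{\psi_i(y_0)^2}{n_iy_i}\le\frac{200\,y_0k}{d\delta}.$$

So the last term of (16) also has expectation $\lesssim k^3/(d\delta)$. Since $k^2\le d$, this proves (11). □

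## D The Proof of Section 4

*Proof of Theorem 4.1.* Write $A=A_\circ$. By Lemma A.1,

$$I-AH_t=\tau vw_t^\top,\qquad w_0=v,\qquad w_{t+1}=(I-P_{AU_t})w_t .$$

Since $F(x_{t+1})=(I-AH_t)F(x_t)$ and $Av=v/\kappa$, we obtain

$$x_t=\tau^t\Big(\prod_{s<t}v^\top w_s\Big)v . \tag{18}$$

Put $g_t=Aw_t$. Then $g_0=v/\kappa$ and $v^\top w_t=\mathbf 1^\top g_t/\mathbf 1^\top g_0$.

Consider one step $g\mapsto g^+$ with index set $\mathcal I$, and let $m=\sum_{j\in\mathcal I}g(j)$. We have

$$g^+=g-A^2U(U^\top A^2U)^{-1}U^\top g,\qquad A^2=I-\eta\mathbf 1\mathbf 1^\top/d,\qquad\eta=1-\kappa^{-2}.$$

Therefore

$$g^+(j)=\begin{cases}0,&j\in\mathcal I,\\[2pt] g(j)+\dfrac{\gamma m}{d-k},&j\notin\mathcal I,\end{cases}\qquad\gamma=\frac{\eta(d-k)}{d-\eta k}.$$

In particular, every $g_t$ is entrywise nonnegative. Since $k\le d/2$, we have $\gamma\ge\gamma_0:=(\kappa^2-1)/(\kappa^2+1)$.

Let $\theta=\gamma_0^{-2/d}>1$ and $\mu_n=\frac1n\sum_{i=1}^n\theta^i$. Define the potential

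$$\Phi(g)=\min_\pi\sum_{i=1}^d\theta^ig(\pi(i)),$$

where $\pi$ ranges over permutations. By the rearrangement inequality, some minimizing order for $g^+$ places the zeros indexed by $\mathcal I$ last. Let $j_1,\dots,j_{d-k}$ be its order on the other indices, and put $\Psi=\sum_{i=1}^{d-k}\theta^ig(j_i)$. Then

$$\Phi(g^+)=\Psi+\gamma m\mu_{d-k}.$$

For $g$, place $\mathcal I$ first and follow it with $j_1,\dots,j_{d-k}$. Averaging over the orders of $\mathcal I$ gives

$$\Phi(g)\le m\mu_k+\theta^k\Psi .$$

With $h=\frac12\log\theta$, we have $\mu_n=\theta^{(n+1)/2}\,\frac{\sinh(nh)}{n\sinh h}$. The fraction increases with $n$, and $d-k\ge k$. Hence

$$\gamma\mu_{d-k}\ge\gamma_0\theta^{d/2-k}\mu_k=\theta^{-k}\mu_k .$$

It follows that $\Phi(g^+)\ge\theta^{-k}\Phi(g)$ for every choice of $\mathcal I$.

Averaging over all permutations gives $\Phi(g)\le\mu_d\mathbf 1^\top g$, with equality for the constant vector $g_0$. Thus

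$$v^\top w_s\ge\frac{\Phi(g_s)}{\Phi(g_0)}\ge\theta^{-ks}=\gamma_0^{2ks/d}.$$

Substituting this in (18) and using $\sum_{s<t}2s=t(t-1)$ proves the theorem. □
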